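\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Limits on the Convergence Rate of\\ Beacon-referenced Mutual Pursuit in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Station keeping calls for formations that are reached quickly, yet two agents under beacon-referenced constant bearing pursuit in three dimensions have been observed to settle only slowly onto opposite sides of a circle centered on the beacon. This paper asks how fast that formation can be approached, locally, under any smooth, memoryless, rotation-invariant steering law that uses the same signals. We show that no such law is exponentially stabilizing if it is \emph{mirror symmetric}, even when the agents use different laws and pool their signals. If a mirror-symmetric law stabilizes the formation asymptotically, and does so exponentially for planar motions, then no nearby non-planar trajectory has error $o(t^{-1/2})$, and this order is attained. Laws that distinguish left from right overcome the obstruction using bearings alone. At unit speed and circling radius $R$, the best exponential rate of a bearing-only law is exactly $1/(\sqrt5\,R)$ if the agents use the same law, and exactly $\cot(\pi/14)/R$ if they may use different laws.
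\end{abstract}

\section{Introduction}
\label{sec:intro}

Pursuit strategies are attractive building blocks for collective motion because they ask little of each agent. Under the constant bearing (CB) strategy, an agent steers so as to hold a prescribed angle between its heading and the line of sight to a neighbor. The associated feedback laws need neither memory nor a shared reference frame, and they generate circling and other structured motions in three dimensions as well as in the plane \cite{GJK10}.

To make the center and radius of the circling motion design variables, Galloway and Dey added a term referenced to a fixed beacon \cite{GD15,GD18a}. For two agents in the plane they obtained stability conditions by linearization \cite{GD15}. In \cite{GD18} they carried the construction to three dimensions and found several circling equilibria, including one in which the agents occupy opposite ends of a diameter of a circle centered on the beacon. We call this the \emph{antipodal formation}. Their simulations indicated that it is attractive but that convergence is slow, and they left its stability open. A later paper \cite{GD19} gives existence conditions for a simplified law that uses only bearings, with one or two beacons. We are not aware of published bounds on the convergence rate in three dimensions.

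Slow convergence might be blamed on the gains, or on the particular form of the law. In this work we show that it comes from a symmetry. We consider all smooth, memoryless, rotation-invariant laws built from the signals that appear in \cite{GD18}, and prove the following local results for the antipodal formation of unit radius.
\begin{itemize}
\item No mirror-symmetric law is exponentially stabilizing. If such a law is asymptotically stabilizing, and exponentially so in the plane, then no nearby non-planar trajectory has error $o(t^{-1/2})$ (Proposition~\ref{prop:lower}). The laws of \cite{GD18,GD19} with a negative beacon offset attain this order (Proposition~\ref{prop:upper}).
\item Arbitrarily small terms that break mirror symmetry make those laws exponentially stabilizing, provided the neighbor offset is nonzero (Proposition~\ref{prop:repair}).
\item The best exponential rate of a bearing-only law is $1/\sqrt5\approx0.447$ for identical agents (Proposition~\ref{prop:same}) and $\cot(\pi/14)\approx4.381$ for distinct agents. Pooling the bearings does not improve the latter (Proposition~\ref{prop:distinct}).
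\end{itemize}
The mechanism is that the pair can oscillate along the axis of its circle, and the signals reveal the axial displacement but, to first order, not the axial velocity. The radial motion can serve as a filter which supplies the missing phase, but mirror symmetry forbids the linear coupling that this requires.

Several of the ideas involved are known from other settings. The harmonic oscillator with position output is a standard example of a system that memoryless feedback cannot stabilize \cite{Art96}. Symmetry breaking has been used to improve stability in wave equations \cite{MHB07} and vehicle platoons \cite{BMH09}. Optimization of the roots of a polynomial under one affine constraint, where optima typically have multiple roots, is solved in \cite{BGMO12}, which extends work of R.~Chen. In Proposition~\ref{prop:distinct} our task is to find such a constraint and to realize the optimum without communication.

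Section~\ref{sec:model} describes the model and the class of laws. In Section~\ref{sec:shape} we introduce coordinates near the antipodal formation and linearize the shape dynamics. Sections~\ref{sec:mirror} and~\ref{sec:handed} treat laws with and without mirror symmetry, and Section~\ref{sec:conclusion} concludes.

\section{Modeling Agents and Steering Laws}
\label{sec:model}

\subsection{Generative Model: Two Particles and a Beacon}

Following \cite{JK05,GD18}, agent $i\in\{1,2\}$ has position $\br_i\in\mathbb{R}^3$ and unit velocity $\bx_i$, with
\begin{equation}
\dot\br_i=\bx_i,\qquad \dot\bx_i=u_i\by_i+v_i\bz_i .
\label{eq:model}
\end{equation}
Here $[\bx_i,\by_i,\bz_i]$ is a right-handed orthonormal frame and $u_i,v_i$ are the steering controls. We place the beacon at the origin and define
\begin{equation*}
\begin{aligned}
&\rho=|\br_1-\br_2|, && \be_1=-\be_2=(\br_1-\br_2)/\rho,\\
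&\rho_{ib}=|\br_i|, && \bn_i=\br_i/\rho_{ib},\\
&\bar x_i=\bx_i\cdot\be_i, && \bar x_{ib}=\bx_i\cdot\bn_i,\\
&\tilde x=\bx_1\cdot\bx_2, && \bO=\be_1\times(\bx_1-\bx_2)/\rho .
\end{aligned}
\end{equation*}
The vector $\bO$ is the angular velocity of the line of sight. The antipodal formation of radius $R$ consists of the states with $\br_1=-\br_2$, $|\br_1|=R$ and $\bx_1=-\bx_2\perp\br_1$.

Given a gain $\mu>0$, offsets $a,a_0\in[-1,1]$, and weights $\lambda\in(0,1)$ and $\nu=1-\lambda$, the beacon-referenced CB laws are
\begin{align}
\dot\bx_i={}&-\nu\mu(\bar x_i-a)(\be_i-\bar x_i\bx_i)+\iota\nu\,\bO\times\bx_i\nonumber\\
&-\lambda\mu(\bar x_{ib}-a_0)(\bn_i-\bar x_{ib}\bx_i).
\label{eq:CB}
\end{align}
The choice $\iota=1$ gives the law of \cite{GD18}, and $\iota=0$ gives that of \cite{GD19}. If $\nu a+\lambda a_0<0$, substitution shows that the antipodal formation is a circling equilibrium with
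\begin{equation}
R=\frac{\Lambda}{-\mu(\nu a+\lambda a_0)},\qquad \Lambda=1-\iota\nu .
\label{eq:radius}
\end{equation}
For $\iota=1$ this is \cite[Proposition 4.2(a)]{GD18}. From now on we measure length and time in units of $R$, so that $R=1$. Exponential rates in the original units are obtained by dividing by $R$.

\subsection{Admissible Steering Laws}

The acceleration \eqref{eq:CB} does not depend on how the frame is rolled about $\bx_i$. We consider laws with the same property, and so we may use the beacon-aligned frame
\begin{equation}
\by_i=-\frac{\bn_i-\bar x_{ib}\bx_i}{\sqrt{1-\bar x_{ib}^2}},\qquad \bz_i=\bx_i\times\by_i
\label{eq:frame}
\end{equation}
in place of the natural Frenet frame. Let $\bar z_i=\bz_i\cdot\be_i$. Near the formation, the components of both $\bn_i$ and $\be_i$ in this frame are determined by the \emph{bearings}
\[
b_i=(\bar x_{ib},\bar x_i,\bar z_i).
\]
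We collect the bearings, the ranges, the relative heading, and the yaw and pitch rates of the line of sight in the list
\begin{equation}
S=\big(\rho,\ \tilde x,\ (b_i,\ \rho_{ib},\ \by_i\cdot\bO,\ \bz_i\cdot\bO)_{i=1,2}\big).
\label{eq:signals}
\end{equation}
A law is \emph{admissible} if it satisfies the following assumptions.
\begin{itemize}
\item[(A1)] The controls $(u_1,v_1,u_2,v_2)$ are $C^\infty$ functions of the current value of $S$, defined near its value on the formation.
\item[(A2)] The formation is a circling equilibrium, i.e. $u_i=1$ and $v_i=0$ there.
\end{itemize}
The agents may thus use different laws and may share all their signals, which include all eight effective shape variables of \cite{GD18}. An admissible law is \emph{bearing-only} if $(u_i,v_i)$ is a function of $b_i$ alone, and a bearing-only law is \emph{homogeneous} if this function is the same for both agents.

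Every admissible law is invariant under rotations about the beacon. It is \emph{mirror symmetric} if reflections in planes through the beacon also take solutions to solutions, and \emph{handed} otherwise.

In the frame \eqref{eq:frame}, the laws \eqref{eq:CB} read
\begin{equation}
\begin{aligned}
u_i={}&\nu\mu(\bar x_i-a)\sqrt{1-\bar x_i^2-\bar z_i^2}+\iota\nu\,\bz_i\cdot\bO\\
&+\lambda\mu(\bar x_{ib}-a_0)\sqrt{1-\bar x_{ib}^2},\\
v_i={}&-\nu\mu(\bar x_i-a)\bar z_i-\iota\nu\,\by_i\cdot\bO ,
\end{aligned}
\label{eq:CBframe}
\end{equation}
so they are admissible when \eqref{eq:radius} holds with $R=1$. They are mirror symmetric, since the double cross product $\bO\times\bx_i$ does not depend on the orientation of space.

\section{Shape Dynamics near the Formation}
\label{sec:shape}

\subsection{Coordinates on the Effective Shape Space}

The effective shape space is the 7-dimensional quotient of the space of states $(\br_1,\br_2,\bx_1,\bx_2)$ by rotations. The eight scalar variables of \cite{GD18} do not distinguish a state from its mirror image, so we need different coordinates. Attach to the pair the frame
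\[
\bE_1=\be_1,\qquad \bE_3=\bO/|\bO|,\qquad \bE_2=\bE_3\times\bE_1 .
\]
Put $\eps_1=1$ and $\eps_2=-1$. Since $\br_1-\br_2$ is parallel to $\bE_1$ and $\bx_1-\bx_2$ is orthogonal to $\bE_3$, a state near the formation has components
\begin{equation}
\begin{aligned}
\br_i&=\big(\eps_i(1+\xi_i),\ \phi,\ h\big),\\
\bx_i&=\big(\eps_i\bar x_i,\ \eps_i\tau_i,\ w\big),\qquad \tau_i=\sqrt{1-\bar x_i^2-w^2},
\end{aligned}
\label{eq:chart}
\end{equation}
in this frame. Hence
\[
X=(q,\zeta),\qquad q=(\xi_1,\xi_2,\bar x_1,\bar x_2,\phi),\qquad \zeta=(h,w)
\]
is a smooth chart. The formation is $X=0$, and the \emph{error} $|X|$ is comparable to the distance of the state from the formation. The variables $h$ and $w$ are the axial displacement and velocity of the pair.

Reflections act by $(q,\zeta)\mapsto(q,-\zeta)$. A state is \emph{planar}, meaning that $\br_1,\br_2,\bx_1,\bx_2$ lie in one plane through the beacon, exactly when $\zeta=0$.

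The frame evolves according to
\[
\dot\bE_1=\omega\bE_2,\quad \dot\bE_2=-\omega\bE_1+\theta\bE_3,\quad \dot\bE_3=-\theta\bE_2,
\]
where
\[
\omega=|\bO|=\frac{\tau_1+\tau_2}{2+\xi_1+\xi_2},\qquad
\theta=\frac{(\dot\bx_1-\dot\bx_2)\cdot\bE_3}{\tau_1+\tau_2}.
\]
The expression for $\theta$ follows by differentiating $(\bx_1-\bx_2)\cdot\bE_3=0$. Differentiating the components \eqref{eq:chart} now gives
\begin{equation}
\begin{aligned}
\dot\xi_i&=\bar x_i+\eps_i\omega\phi,\\
\dot{\bar x}_i&=\eps_i\,\dot\bx_i\cdot\bE_1+\omega\tau_i,\\
\dot\phi&=\tfrac12(\tau_1-\tau_2)-\tfrac12\omega(\xi_1-\xi_2)+\theta h,\\
\dot h&=w-\theta\phi,\\
\dot w&=\tfrac12(\dot\bx_1+\dot\bx_2)\cdot\bE_3-\tfrac12\theta(\tau_1-\tau_2).
\end{aligned}
\label{eq:exact}
\end{equation}

\subsection{Linearized Signals and Dynamics}

We write $\simeq$ for equality up to $O(|X|^2)$, and set
\[
p_i=\bar x_i+\eps_i\phi,\qquad \xi_\pm=\tfrac12(\xi_1\pm\xi_2).
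\]
From \eqref{eq:chart} we have $\bn_i\simeq(\eps_i,\phi,h)$ and $\bar x_{ib}\simeq p_i$, and then \eqref{eq:frame} yields
\[
\by_i\simeq(-\eps_i,\ \eps_i\bar x_i,\ -h),\qquad
\bz_i\simeq(-\eps_ih,\ -\eps_iw,\ 1).
\]
As $\bO=\omega\bE_3$ and $\omega\simeq1-\xi_+$, the signals are
\begin{equation}
\begin{aligned}
&b_i\simeq(p_i,\ p_i-\eps_i\phi,\ -h), && \tilde x\simeq-1,\\
&\rho_{ib}\simeq1+\xi_i, && \rho=2+2\xi_+,\\
&\bz_i\cdot\bO\simeq1-\xi_+, && \by_i\cdot\bO\simeq-h .
\end{aligned}
\label{eq:linsig}
\end{equation}
\emph{None of these expressions contains $w$.} Substituting into \eqref{eq:model} and \eqref{eq:exact}, and noting that $\theta=O(|X|)$, we obtain for every admissible law
\begin{equation}
\begin{aligned}
&\dot\xi_i\simeq p_i, && \dot p_i\simeq-\xi_i-(u_i-1), && \dot\phi\simeq-\xi_-,\\
&\dot h\simeq w, && \dot w\simeq-h+\tfrac12(v_1+v_2).
\end{aligned}
\label{eq:lin}
\end{equation}

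Let $J$ be the Jacobian of the closed loop at $X=0$. We define the \emph{rate} of the law as
\[
\gamma=-\max\{\operatorname{Re}s:\ \det(sI-J)=0\}.
\]
The formation is locally exponentially stable if and only if $\gamma>0$ \cite{Kh02}. In that case $\gamma$ is the supremum of those $\beta$ for which an estimate $|X(t)|\le Ce^{-\beta t}|X(0)|$ holds near $X=0$.

\section{Convergence under Mirror-symmetric Laws}
\label{sec:mirror}

Under a mirror-symmetric law, $\dot q$ is even in $\zeta$ and $\dot\zeta$ is odd in $\zeta$. Together with \eqref{eq:linsig}--\eqref{eq:lin}, this gives
\begin{equation}
\begin{aligned}
\dot q&=Aq+O(|X|^2),\\
\dot\zeta&=B\zeta+O(|q||\zeta|+|\zeta|^3),
\end{aligned}
\qquad
B=\begin{bmatrix}0&1\\-\kappa&0\end{bmatrix},
\label{eq:block}
\end{equation}
for some $5\times5$ matrix $A$ and some $\kappa\in\mathbb{R}$. The planar states form an invariant set, within which the formation is exponentially stable exactly when $A$ is Hurwitz. The design can alter $A$ and $\kappa$, but the trace of $B$ is always zero.

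We use the following facts about center manifolds \cite{Carr81,Van89}. Suppose that a smooth vector field vanishes at $0$ and that its Jacobian there has no eigenvalue with positive real part. Then there is a locally invariant $C^4$ manifold tangent to the generalized eigenspace of the eigenvalues on the imaginary axis. If $0$ is asymptotically stable within any one such manifold, it is asymptotically stable in the full space. In that case there are $C,\beta>0$ such that each solution $X$ starting near $0$ satisfies
\begin{equation}
|X(t)-X_c(t)|\le C|X(0)|e^{-\beta t}
\label{eq:shadow}
\end{equation}
for some solution $X_c$ on the manifold.

Below, $c$ and $C$ denote positive constants whose values may change. For a stable formation and a sufficiently small fixed $\delta>0$, we denote the worst-case error by
\[
\mathcal{E}(t)=\max\{|X(t)|:\ |X(0)|\le\delta\}.
\]

\begin{proposition}
\label{prop:lower}
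No mirror-symmetric admissible law makes the antipodal formation exponentially stable. If such a law makes it asymptotically stable, the following statements hold.

(a) Let $k=2$ if $J$ is nonsingular, and $k=1$ otherwise. Then
\[
\liminf_{T\to\infty}\frac1{\ln T}\int_0^T\mathcal{E}(t)^k\,dt>0,
\]
and in particular $\mathcal{E}(t)$ is not $o(t^{-1/k})$.

(b) Suppose $A$ is Hurwitz. Then every solution with a sufficiently small non-planar initial state satisfies
\begin{equation}
\liminf_{T\to\infty}\frac1{\ln T}\int_0^T|X(t)|^2\,dt>0,
\label{eq:logcost}
\end{equation}
and in particular $|X(t)|$ is not $o(t^{-1/2})$. If also $\kappa\ne0$, then $\liminf_{t\to\infty}\sqrt t\,|X(t)|>0$.
\end{proposition}

\begin{proof}
The first assertion follows from $\operatorname{tr}B=0$. Assume now that the formation is asymptotically stable. Then $J$ has no eigenvalue with positive real part, so $\kappa\ge0$ and the eigenvalues of $B$ lie on the imaginary axis. In both parts we use the implication
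\begin{equation}
\dot I\ge ce^{-CI},\ I(0)=0\ \Longrightarrow\ I(T)\ge\frac{\ln(1+cCT)}{C},
\label{eq:log}
\end{equation}
which follows by integrating $\frac{d}{dt}e^{CI}\ge cC$.

(a) Take a center manifold, of dimension $n\ge2$, and use the projection $\eta$ onto the center subspace as a coordinate. The reduced equation is $\dot\eta=F(\eta)=J_c\eta+O(|\eta|^2)$ with $\operatorname{tr}J_c=0$. Therefore
\[
\operatorname{div}F=L\eta+O(|\eta|^2)
\]
for some linear form $L$. If $J$ is nonsingular, then so is $J_c$, and along solutions
\[
L\eta=\frac{d}{dt}\big(LJ_c^{-1}\eta\big)+O(|\eta|^2).
\]
Let $D$ be a ball about $\eta=0$, small enough that its points have $|X|\le\delta$ and their forward orbits stay on the manifold. Put $I(t)=\int_0^t\mathcal{E}^k$. For either value of $k$, the preceding formulas show that
\[
\int_0^t\operatorname{div}F\ \ge\ -C-CI(t)
\]
along every solution starting in $D$. By Liouville's formula, the image of $D$ at time $t$ has volume at least $ce^{-CI(t)}$. This image lies in a ball of radius $C\mathcal{E}(t)$, so $\mathcal{E}^n\ge ce^{-CI}$. Raising to the power $k/n$ and applying \eqref{eq:log} proves (a).

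(b) A center manifold is now a graph $q=\Psi(\zeta)=O(|\zeta|^2)$, on which \eqref{eq:block} becomes
\begin{equation}
\dot\zeta=B\zeta+O(|\zeta|^3).
\label{eq:reduced}
\end{equation}
Since $\dot h=w+O(|\zeta|^3)$, we may use $(h,\dot h)$ as coordinates. Then $\ddot h=\Gamma(h,\dot h)$, where $\Gamma$ is $C^3$ and equals $-\kappa h+O(|\zeta|^3)$. In particular $\partial\Gamma/\partial\dot h=O(|\zeta|^2)$. With $G(h)=-\Gamma(h,0)$ we obtain
\[
\ddot h=-G(h)+\dot h\,O(|\zeta|^2).
\]
The equilibrium is isolated, so $G(h)\ne0$ for small $h\ne0$. If $G$ were negative for small $h>0$, small solutions could not leave the quadrant $h>0$, $\dot h>0$. As $h$ increases there, they could not converge to zero. The same argument applies for $h<0$, and so $hG(h)>0$ for small $h\ne0$. Thus
\[
H=\tfrac12\dot h^2+\int_0^hG(\sigma)\,d\sigma
\]
is positive definite, and it satisfies
\begin{equation}
H\le C|\zeta|^2,\qquad \dot H=\dot h^2\,O(|\zeta|^2)\ge-C|\zeta|^2H .
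\label{eq:energy}
\end{equation}
For a nonzero solution on the manifold, let $I(t)=\int_0^t|\zeta|^2$. By \eqref{eq:energy}, $\dot I\ge cH\ge cH(0)e^{-CI}$, and \eqref{eq:log} gives \eqref{eq:logcost}. If $\kappa>0$, then $H$ is comparable to $|\zeta|^2$. In that case $\dot H\ge-CH^2$, and so $H(t)\ge1/(H(0)^{-1}+Ct)$.

By \eqref{eq:shadow}, both conclusions pass to every nearby solution $X$ with $X_c\not\equiv0$. It remains to show that $X_c\equiv0$ forces $X(0)$ to be planar. In this case $X(t)=O(e^{-\beta t})$, and \eqref{eq:block} gives $\dot\zeta=B\zeta+o(|\zeta|)$ as $t\to\infty$. As the spectrum of $B$ lies on the imaginary axis, there is an inner product with $|\langle\zeta,B\zeta\rangle|\le\frac\beta4\|\zeta\|^2$. Hence
\[
\frac{d}{dt}\|\zeta\|^2\ge-\beta\|\zeta\|^2
\]
for all large $t$. This is compatible with $\|\zeta\|^2=O(e^{-2\beta t})$ only if $\zeta(t)=0$ for large $t$. The set $\zeta=0$ is invariant in both time directions, so $\zeta(0)=0$.
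\end{proof}

We next check that the exponent $1/2$ is attained, so that the existing laws already have the best order among those covered by part (b). For \eqref{eq:CBframe}, the expansions \eqref{eq:linsig} give
\[
u_i-1\simeq\mu p_i-\nu\mu\eps_i\phi-\iota\nu\xi_+,\qquad
v_i\simeq(\iota\nu-\nu\mu a)h .
\]
The linearization \eqref{eq:lin} therefore splits into
\begin{equation}
\begin{aligned}
&\ddot\xi_++\mu\dot\xi_++\Lambda\xi_+=0, && \ddot h+\kappa h=0,\\
&\ddot\xi_-+\mu\dot\xi_-+\xi_-=\nu\mu\phi, && \dot\phi=-\xi_-,
\end{aligned}
\label{eq:CBlin}
\end{equation}
where, by \eqref{eq:radius} with $R=1$,
\begin{equation}
\kappa=\Lambda+\nu\mu a=-\lambda\mu a_0 .
\label{eq:kappa}
\end{equation}
Thus $A$ has characteristic polynomial
\begin{equation}
(s^2+\mu s+\Lambda)(s^3+\mu s^2+s+\nu\mu),
\label{eq:planarpoly}
\end{equation}
which is Hurwitz because $0<\nu<1$. A factorization of the same form appears in the planar analysis of \cite{GD15}.

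\begin{proposition}
\label{prop:upper}
Consider the law \eqref{eq:CB} with $\iota\in\{0,1\}$, $\nu a+\lambda a_0<0$ and $a_0<0$. Then the antipodal formation is asymptotically stable, $A$ is Hurwitz, $\kappa>0$, and $\mathcal{E}(t)=O(t^{-1/2})$.
\end{proposition}

\begin{proof}
The claims about $A$ and $\kappa$ follow from \eqref{eq:kappa}--\eqref{eq:planarpoly}. The set $\{\xi_1=\xi_2,\ \bar x_1=\bar x_2,\ \phi=0\}$ is the fixed set of the exchange of the agents, and is therefore invariant. On it we have $\theta=0$, $\omega=\tau_1/(1+\xi_1)$, $\dot\xi_1=\bar x_1$ and
\begin{equation}
\dot\rho_{1b}=\bar x_{1b}=\frac{(1+\xi_1)\bar x_1+hw}{\sqrt{(1+\xi_1)^2+h^2}} .
\label{eq:x1b}
\end{equation}
Substituting \eqref{eq:CB} into $\dot\tau_1=\dot\bx_1\cdot\bE_2-\omega\bar x_1$ yields
\[
\frac{\dot\tau_1}{\tau_1}=\nu\mu(\bar x_1-a)\bar x_1+\lambda\mu(\bar x_{1b}-a_0)\bar x_{1b}-\frac{\Lambda\bar x_1}{1+\xi_1}.
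\]
In the spirit of the logarithmic Lyapunov functions of \cite{JK05}, let
\[
V=-\ln\tau_1-\Lambda\ln(1+\xi_1)-\nu\mu a\,\xi_1+\kappa(\rho_{1b}-1).
\]
Using \eqref{eq:kappa} and $\nu+\lambda=1$, we find
\begin{align*}
V&=\tfrac12(\bar x_1^2+w^2+\Lambda\xi_1^2+\kappa h^2)+O(|X|^3),\\
\dot V&=-\mu(\nu\bar x_1^2+\lambda\bar x_{1b}^2)\le-\mu\nu\lambda(\bar x_{1b}-\bar x_1)^2 .
\end{align*}

A center manifold of the restricted system is tangent to the $\zeta$-plane, so it is also a center manifold of the full system. On it, $\xi_1$ and $\bar x_1$ are $O(|\zeta|^2)$, and \eqref{eq:x1b} gives $\bar x_{1b}-\bar x_1=hw+O(|\zeta|^4)$. Moreover, by \eqref{eq:reduced}, the quartic $Q=hw(w^2-\kappa h^2)$ satisfies
\[
\dot Q=(w^2+\kappa h^2)^2-8\kappa h^2w^2+O(|\zeta|^6).
\]
Hence $W=V-\frac{\mu\nu\lambda}{8\kappa}Q$ is comparable to $|\zeta|^2$ near zero, and
\[
\dot W\le-\frac{\mu\nu\lambda}{8\kappa}(w^2+\kappa h^2)^2+O(|\zeta|^6)\le-cW^2 .
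\]
This gives asymptotic stability on the center manifold, with $W(t)\le1/(ct)$. The result follows from \eqref{eq:shadow}.
\end{proof}

\begin{remark}
The list \eqref{eq:signals} contains the two components of $\bO$ that are used in \cite{GD18}. The third is the roll component $\bx_i\cdot\bO\simeq w$, and Proposition~\ref{prop:lower} fails if it is measured as well. Indeed, subtracting $\bx_i\cdot\bO$ from $v_i$ in \eqref{eq:CBframe} preserves mirror symmetry and replaces the axial equation in \eqref{eq:CBlin} by $\ddot h+\dot h+\kappa h=0$. We show next that no additional signal is needed if mirror symmetry is given up.
\end{remark}

\section{Convergence under Handed Laws}
\label{sec:handed}

\subsection{A Handed Modification of the CB Law}

Without mirror symmetry, the radial and axial motions can be coupled at first order. For real gains $\chi_1,\chi_2$, we add to the right-hand side of \eqref{eq:CB} the term
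\begin{equation}
\bx_i\times\big(\chi_1(\bn_i-\be_i)-\chi_2\,\bar x_{ib}\bn_i\big).
\label{eq:handed}
\end{equation}
This term uses only the bearings of agent $i$, is defined wherever \eqref{eq:CB} is, and vanishes on the formation.

\begin{proposition}
\label{prop:repair}
Under the hypotheses of Proposition~\ref{prop:upper}, suppose that $a\neq0$. Then the law \eqref{eq:CB} with the added term \eqref{eq:handed} makes the antipodal formation locally exponentially stable if and only if
\[
0<\frac{\chi_1\chi_2}{\nu\mu^2a}<1 .
\]
\end{proposition}

\begin{proof}
To first order, \eqref{eq:handed} adds $-\chi_1h$ to $u_i$ and $\chi_2p_i$ to $v_i$. The second line of \eqref{eq:CBlin} is unchanged, and the first becomes
\[
\ddot\xi_++\mu\dot\xi_++\Lambda\xi_+=\chi_1h,\qquad \ddot h+\kappa h=\chi_2\dot\xi_+ .
\]
With $m=\kappa-\chi_1\chi_2/\mu$, its characteristic polynomial is
\[
s^4+\mu s^3+(\Lambda+\kappa)s^2+\mu m\,s+\Lambda\kappa .
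\]
As $\mu,\Lambda,\kappa>0$, the Routh--Hurwitz conditions reduce to $m>0$ and $(m-\Lambda)(\kappa-m)>0$. They say that $m$ lies strictly between $\Lambda$ and $\kappa$. Since $\kappa-\Lambda=\nu\mu a$, this is the stated condition.
\end{proof}

\subsection{Optimal Rates of Bearing-only Laws}

We now determine how large the rate can be. By \eqref{eq:linsig}, the bearings $b_i$ are equivalent at first order to $(p_i,\eps_i\phi,h)$. The linear parts of homogeneous bearing-only laws are therefore exactly
\begin{equation}
\begin{aligned}
u_i-1&\simeq kp_i-f\eps_i\phi-gh,\\
v_i&\simeq\ell p_i+d\eps_i\phi+(1-\kappa)h,
\end{aligned}
\label{eq:samelin}
\end{equation}
with arbitrary real $k,f,g,\ell,d,\kappa$. Substitution into \eqref{eq:lin} gives
\begin{equation*}
\begin{aligned}
&\ddot\xi_-+k\dot\xi_-+\xi_-=f\phi, && \dot\phi=-\xi_-,\\
&\ddot\xi_++k\dot\xi_++\xi_+=gh, && \ddot h+\kappa h=\ell\dot\xi_+ .
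\end{aligned}
\end{equation*}
Thus $\det(sI-J)=P_-(s)P_+(s)$, where
\begin{equation}
\begin{aligned}
P_-(s)&=s^3+ks^2+s+f,\\
P_+(s)&=(s^2+ks+1)(s^2+\kappa)-g\ell s .
\end{aligned}
\label{eq:factors}
\end{equation}
The two factors place opposing demands on the damping gain $k$, which leads to the following result.

\begin{proposition}
\label{prop:same}
Every homogeneous bearing-only admissible law has rate $\gamma\le1/\sqrt5$. Equality holds for the law
\begin{equation}
\begin{aligned}
u_i&=1+\frac{18\bar x_{ib}+2\bar x_i}{5\sqrt5}+2\bar z_i,\\
v_i&=\frac{17\bar x_{ib}}{5\sqrt5}+\frac{13}{5}\bar z_i .
\end{aligned}
\label{eq:sameopt}
\end{equation}
\end{proposition}

\begin{proof}
Suppose $\gamma>0$. The four roots of $P_+$ sum to $-k$, so $k\ge4\gamma$. The real monic polynomial $P_-(s-\gamma)$ has its roots in the closed left half-plane, and hence has nonnegative coefficients. Its coefficient of $s$ gives
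\[
0\le3\gamma^2-2k\gamma+1\le1-5\gamma^2,
\]
which is the bound.

Now put $\gamma_0=1/\sqrt5$. The law \eqref{eq:sameopt} has
\[
k=4\gamma_0,\quad f=2\gamma_0^3,\quad g=2,\quad \ell=\tfrac{17}5\gamma_0,\quad \kappa=\tfrac{18}5,
\]
and for these values
\begin{align*}
P_-(s)&=(s+\gamma_0)^2(s+2\gamma_0),\\
P_+(s)&=(s^2+2\gamma_0s+2)(s^2+2\gamma_0s+\tfrac95).
\end{align*}
The largest real part of a root is $-\gamma_0$.
\end{proof}

If the agents may use different laws, the factorization \eqref{eq:factors} is lost and there are more gains than eigenvalues. Nevertheless, one constraint on the spectrum survives.

\begin{proposition}
\label{prop:distinct}
Every admissible law that depends only on the pooled bearings $(b_1,b_2)$ has rate $\gamma\le\cot(\pi/14)$. Equality is attained by a bearing-only law, in which each agent uses only its own bearings.
\end{proposition}

\begin{proof}
By \eqref{eq:linsig}, the linear parts of the controls are real linear combinations of $p_1,p_2,\phi,h$. Eliminating $p_i=\dot\xi_i$ and $w=\dot h$ from the linearization \eqref{eq:lin}, and ordering the unknowns as $(\xi_1,\xi_2,\phi,h)$, we see that $P(s)=\det(sI-J)$ is the determinant of a matrix of the form
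\[
\begin{bmatrix}
s^2+1+{*}s & {*}s & * & *\\
{*}s & s^2+1+{*}s & * & *\\
\frac12 & -\frac12 & s & 0\\
{*}s & {*}s & * & s^2+*
\end{bmatrix},
\]
where each $*$ is a real constant. Set $s=j=\sqrt{-1}$ and multiply the third row by $j$. The first two columns are then purely imaginary and the last two are real, so the determinant $jP(j)$ is real. Therefore
\begin{equation}
\operatorname{Re}P(j)=0
\label{eq:constraint}
\end{equation}
for every choice of gains.

Suppose $\gamma>0$, and factor $P$ over the reals. At $s=j$, a factor $s+\alpha$ with $\alpha\ge\gamma$ has argument in $(0,\operatorname{arccot}\gamma]$. A factor $(s+\alpha)^2+\sigma^2$ with $\alpha\ge\gamma$ takes the value $\alpha^2+\sigma^2-1+2\alpha j$. Its argument is positive and decreases with $\sigma^2$, so it is at most $2\operatorname{arccot}\gamma$. The sum of the arguments thus lies in $(0,7\operatorname{arccot}\gamma]$. By \eqref{eq:constraint} this sum is an odd multiple of $\pi/2$. Hence $7\operatorname{arccot}\gamma\ge\pi/2$, which is the bound.

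For equality, put $\gamma_1=\cot(\pi/14)$ and consider the bearing-only law
\begin{equation}
\begin{aligned}
u_1&=1+k\bar x_{1b}+2\bar z_1,\\
v_1&=\ell_1\bar x_{1b}+2d(\bar x_{1b}-\bar x_1)+2(\kappa-1)\bar z_1,\\
u_2&=1+2f(\bar x_2-\bar x_{2b}),\\
v_2&=\ell_2\bar x_{2b}.
\end{aligned}
\label{eq:distinctopt}
\end{equation}
The matrix above becomes
\[
\begin{bmatrix}
s^2+ks+1&0&0&-2\\
0&s^2+1&2f&0\\
\frac12&-\frac12&s&0\\
-\frac12\ell_1s&-\frac12\ell_2s&-d&s^2+\kappa
\end{bmatrix}.
\]
Writing $m=k\kappa-\ell_1$, we obtain
\begin{align*}
P(s)={}&\big[(s^2+\kappa)(s^2+ks+1)-\ell_1s\big](s^3+s+f)\\
&-\ell_2fs+d(s^2+1)\\
={}&s^7+ks^6+(\kappa+2)s^5+(m+k+f)s^4\\
&+(1+2\kappa+kf)s^3+\big(m+(1+\kappa)f+d\big)s^2\\
&+\big(\kappa+(m-\ell_2)f\big)s+\kappa f+d .
\end{align*}
Choose successively
\begin{align*}
k&=7\gamma_1, & \kappa&=21\gamma_1^2-2,\\
f&=\frac{35\gamma_1^4-42\gamma_1^2+3}{7\gamma_1}, & m&=35\gamma_1^3-k-f,\\
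\ell_2&=m+\frac{\kappa-7\gamma_1^6}{f}, & d&=\gamma_1^7-\kappa f,
\end{align*}
and $\ell_1=k\kappa-m$. Here $f>0$ because $\gamma_1>2$. With these choices, $P(s)$ and $(s+\gamma_1)^7$ agree in every coefficient except possibly that of $s^2$. Both polynomials satisfy \eqref{eq:constraint}, the second because $j+\gamma_1$ has argument $\pi/14$. The remaining coefficients therefore agree as well, and $P(s)=(s+\gamma_1)^7$.
\end{proof}

\begin{remark}
These two limits are due to the absence of range measurements. If agent $i$ also measures $\rho_{ib}$, a homogeneous design can add $(k_0-1)\xi_i$ to $u_i$ and $\ell_0\xi_i$ to $v_i$ in \eqref{eq:samelin}. The factors \eqref{eq:factors} become $s^3+ks^2+k_0s+f$ and $(s^2+ks+k_0)(s^2+\kappa)-g(\ell s+\ell_0)$. For any $\alpha>0$, they equal $(s+4\alpha)^3$ and $(s+3\alpha)^4$ when $k=12\alpha$, $k_0=48\alpha^2$, $f=64\alpha^3$, $\kappa=6\alpha^2$, $g=1$, and $\ell,\ell_0$ are chosen to match the last two coefficients. Thus ranges allow handed laws to reach any rate, whereas by Proposition~\ref{prop:lower} they never give a mirror-symmetric admissible law a positive rate.
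\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have shown that the slow approach to the antipodal formation observed in \cite{GD18} cannot be made exponential by any smooth, memoryless, mirror-symmetric redesign that uses the signals \eqref{eq:signals}. Among such laws that stabilize the formation and are exponentially stabilizing in the plane, the best order is $t^{-1/2}$. Handed laws converge exponentially using bearings alone, with optimal rates $1/(\sqrt5\,R)$ for identical agents and $\cot(\pi/14)/R$ for distinct agents.

All of these results are local. The law \eqref{eq:distinctopt} has large gains and a sevenfold eigenvalue, so it serves to establish the limit rather than as a practical design. For mirror-symmetric laws with $J$ singular and $A$ not Hurwitz, we have excluded only a worst-case error of $o(1/t)$, and we do not know whether such a degenerate law can improve on $t^{-1/2}$. Other natural questions concern nonsmooth laws and the region of attraction under the modification \eqref{eq:handed}.

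\end{document}
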